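# Mutations and Message Passing: The Depth an Invariant GNN Needs to Separate Dynkin Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks can be trained to sort quivers into Dynkin and affine mutation types with high accuracy, and the features they learn agree with known characterizations of these types. We ask whether this can be improved to an exact statement: can a message-passing network separate the types while being a true *mutation invariant* of $n$-vertex quivers? For large $n$, we show that every such network of depth at most $2n/3-O(1)$ gives the same output on types $A_n$, $D_n$, $E_n$ and $\tilde D_{n-1}$, whatever its width. For $A_n$ against $D_n$ we determine the answer. The least depth that separates them is $2n/3+O(1)$ when $n\equiv\pm2\pmod 6$, and no depth suffices for any other large $n$. Likewise, no depth separates $\tilde D_{n-1}$ from $D_n$ for large odd $n$. The lower bounds come from chains of quivers in which each step is either a mutation or a change that message passing cannot see.

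## 1 Introduction

A model that classifies mathematical objects accurately suggests that there is a rule to be found. The model, however, only has to be right on the families it is shown, while a mathematical characterization has to be right on every object. It is useful to know when the architecture itself prevents this gap from closing.

Quiver mutation is a good test case. He et al. (2025) trained a four-layer graph neural network (GNN) to classify quivers of types $A,D,E,\tilde A,\tilde D,\tilde E$. From it they recovered the characterization of type $D$ due to Vatne (2010), and they found one for type $\tilde D$, which can also be derived from Henrich (2011). Accuracy fell from 99.6% on 12 vertices to 89.1% on 20 vertices, and they suggested the fixed depth of the model as the cause. One might therefore hope that a deeper network could compute these characterizations exactly. Failing that, it might compute *some* mutation invariant that tells the types apart.

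We show how much depth even this weaker goal requires. The obstruction goes beyond the familiar one, in which two graphs look alike to a GNN. An invariant network must give equal outputs to quivers that look alike, and also to quivers related by mutation. Alternating these two constraints connects mutation classes that otherwise have little in common, including finite type $A_n$ and the mutation-infinite type $E_n$.

We make three contributions.

1. For large $n$, no mutation-invariant network of depth at most $2n/3-O(1)$ separates any two of $A_n,D_n,E_n,\tilde D_{n-1}$. At any depth, it confuses $D_n$ with $A_n$ if $n$ is odd or divisible by 3, and with $\tilde D_{n-1}$ if $n$ is odd (Theorem 6.1).
2. For the remaining $n$, depth $\lfloor 2n/3\rfloor+7$ suffices to recognize type $A_n$ among all $n$-vertex quivers. Thus the constant $2/3$ and the arithmetic condition are both sharp for type $A$ (Theorem 6.2).
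3. A sum-pooled feature that is mutation invariant on all quivers is proportional to the number of vertices on connected simply laced quivers with at least four vertices (Corollary 4.4).

## 2 Background and Related Work

### 2.1 Mutation Invariants

Known invariants of mutation include the rank of the exchange matrix (Berenstein et al., 2005) and the arithmetic invariants of Casals (2023) and Seven & Ünal (2024). On the negative side, Armstrong-Williams et al. (2026) show that mutation-acyclicity in rank four has no semialgebraic description. Our Corollary 4.4 is analogous to the theorem of Levitt (1992) that the Euler characteristic is essentially the only locally determined numerical homotopy invariant.

We use the premutation of Derksen et al. (2008). We also use the idea of mutating a quiver with 2-cycles through a cover, developed by Bertani-Økland & Oppermann (2010) and Li et al. (2025). The new ingredient is that the cover may be changed between mutations.

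### 2.2 Machine Learning and Its Limits

Classifiers for mutation classes were studied experimentally by Bao et al. (2020), by He et al. (2025), and in Qi's tutorial in Howard et al. (2026). The power of message passing is described by color refinement (Xu et al., 2019; Morris et al., 2019), and its inability to tell covers apart goes back to Angluin (1980). Depth lower bounds for other graph problems appear in Krebs & Verbitsky (2015) and Loukas (2020). We know of no earlier depth bound for mutation-invariant networks.

## 3 Preliminaries

### 3.1 Quivers and Quiver Mutation

A *quiver* is a skew-symmetric integer matrix $(b_{uv})$, drawn with $b_{uv}$ arrows $u\to v$ when $b_{uv}>0$. It need not be connected. It is *simply laced* if all $|b_{uv}|\le1$. For a number or vector $x$, put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. *Mutation* at $k$ negates row and column $k$, and adds $b_{uk}^+b_{kv}^+-b_{vk}^+b_{ku}^+$ to every other entry $b_{uv}$.

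**Theorem 3.1** (Buan & Vatne, 2008). *A connected quiver has type $A$ if and only if each of its blocks is a bridge or an oriented triangle, and each vertex lies in at most two blocks.*

**Lemma 3.2** (Vatne, 2010). *If $w$ is a leaf of a type $A$ quiver, then the quiver can be mutated into a directed path starting at $w$ without mutating at $w$.*

So a pendant path in any quiver can be reoriented, or exchanged for another type $A$ piece of the same size, without affecting the rest. We use the following representatives.

- The oriented cycle $O_n$ has type $D_n$ (Vatne, 2010).
- Types $A_n$, $D_n$ and $E_n$ arise by attaching a pendant path to $A_1$, $D_4$ and $E_6$.
- Type $\tilde D_{n-1}$ contains a fixed connected simply laced quiver on five vertices with a pendant path. This is Type VI′ of He et al. (2025).
- Type $\tilde A_{n-1}$ splits into classes $\tilde A(p,q)$ with $p\ge q\ge1$ and $p+q=n$. For $p\geq3$, take the triangle $a\to b\to c$, $a\to c$, and add $b\to z\to a$ with a pendant path of $p-3$ vertices at $z$. If $q\ge2$, also add $c\to z'\to a$ with a pendant path of $q-2$ vertices at $z'$. The result lies in $\tilde A(p,q)$ (Bastian, 2011).

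### 3.2 Graph Neural Networks

Let $\chi_0$ be a constant coloring. Let $\chi_{r+1}(v)$ consist of $\chi_r(v)$ and the multiset of pairs $(b_{vu},\chi_r(u))$ over the neighbors $u$ of $v$. A *network of depth $L$* is any function of the multiset of colors $\chi_L(v)$. These are exactly the functions computed by $L$ message-passing layers with constant input features and unrestricted update and readout functions. They include the DirGINE of He et al. at every width.

**The task:** Find a network that is *invariant*, meaning that no mutation of an $n$-vertex quiver changes its output, and that takes different values on two given mutation classes.

**Definition 3.3.** Write $Q\sim_L Q'$ if $Q$ and $Q'$ are joined by a chain in which each step is a mutation or preserves the multiset of colors $\chi_L$. We call them *linked*, and write $Q\sim Q'$, if one chain works for every $L$.

An invariant network of depth $L$ is constant on each class of $\sim_L$.

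## 4 Methods

### 4.1 Bases and Covers

**Definition 4.1.** A *base* $H$ is a finite directed multigraph on a set $P$, with loops and 2-cycles allowed, together with a *row* $\rho_p\in\mathbb Z^F$ for each $p\in P$. Here $F$ is a finite set, possibly empty. Let $a_{pq}$ count the arrows $p\to q$. We view $B=(a_{pq}-a_{qp})$ as an alternating form on $\mathbb Z^P$, and $\rho$ as a linear map $\mathbb Z^P\to\mathbb Z^F$.

A *$d$-fold lift* of $H$ is a base on $P\times\mathbb Z_d$. For each arrow $p\to q$ we choose a permutation $\pi$ and draw the arrows $(p,s)\to(q,\pi s)$. Rows are copied.

A *context* is a quiver $G$ whose vertex set contains $F$, with rows extended by zero. A *$d$-cover of $H$ over $G$* consists of $G$ and a $d$-fold lift with no loops, 2-cycles or parallel arrows, joined by the entries $b_{(p,s),f}=\rho_p(f)$.

**Lemma 4.2.** *Any two $d$-covers of $H$ over $G$ have the same colors in every round, and so are linked.*

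*Proof.* The vertex $(p,s)$ sees one vertex over $q$ for each arrow between $p$ and $q$, and sees $G$ through $\rho_p$. A vertex of $G$ sees all $d$ vertices over $p$ with the same weight. By induction on the round, the color of $(p,s)$ depends only on $p$, and no color depends on the chosen permutations. ∎

Two bases are *equivalent*, written $H\approx H'$, if for all sufficiently large $d$ their $d$-covers over every context are linked.

### 4.2 What an Invariant Network Can See

Call a base *ordinary* if it is connected, has no loops, has at least four vertices, and contains a directed path on three distinct vertices. We prove the following in Appendix A.

**Proposition 4.3.**

*(a) Ordinary bases with the same $(B,\rho)$ are equivalent. We write $\langle B,\rho\rangle$ for their class, and speak of its covers by fixing a representative.*

*(b) The class $\langle B,\rho\rangle$ is unchanged by a change of basis of $\mathbb Z^P$.*

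*(c) If $B=B_0\oplus B_1$ and $\rho$ vanishes on the second summand, then replacing $B_1$ by the zero matrix does not change the class.*

*(d) For fixed $t$ and large $d$, the $td$-covers of $\langle B,\rho\rangle$ are linked to the $d$-covers of $\langle B^{\oplus t},(\rho,\dots,\rho)\rangle$.*

*(e) Let $v\in\mathbb Z^P$ be primitive. For large $d$, the $d$-covers of $\langle B,\rho\rangle$ over $G$ are linked to those of $\langle B,\ \rho+B(\cdot,v)\rho(v)^-\rangle$ over a context determined by $G$, $d$ and $\rho(v)$.*

*In each part, the threshold for $d$ does not depend on $F$, the context, or the rows.*

**Corollary 4.4.** *Suppose $\Phi(Q)=\sum_v\varphi(\chi_L(v))\in\mathbb R^k$ is mutation invariant on all quivers. Then there is a vector $\varphi_0$ such that $\Phi(Q)=m\varphi_0$ for every connected simply laced $Q$ with $m\ge4$ vertices.*

*Proof.* If $Q$ has no directed path of length two, mutation at a suitable sink or source creates one. So we may regard $Q$ as an ordinary base with $F=\emptyset$. By (c), $Q\approx O_m$. Hence for large $d$, the union of $d$ copies of $Q$ is linked to the union of $d$ copies of $O_m$, and $\Phi(Q)=\Phi(O_m)$. All vertices of all oriented cycles have the same color. ∎

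Some restriction on multiple arrows is needed here. The number of vertices whose row has only even entries is a mutation invariant computed in one layer.

## 5 Linking Quivers Through Bundles

A *leg* at a vertex $h$ is a pendant path $p_1\to\cdots\to p_8\to h$. We show that a large enough collection of legs can travel through a quiver and absorb it.

### 5.1 Moving a Bundle

**Lemma 5.1.** *There is an absolute constant $d_0$ with the following property. Let $G$ be a quiver with $b_{hk}=1$, and let $d\ge d_0$. Then $G$ with $d$ legs at $h$ is linked to $G$ with $d$ legs at $k$.*

*Proof.* Take the form on $\mathbb Z^8$ with symplectic basis $\alpha_i,\beta_i$ for $1\le i\le4$, where $B(\alpha_i,\beta_i)=1$. The *state* $(\sigma_1,\dots,\sigma_4)$ is a $d$-cover of the class with $\rho(\alpha_i)=\sigma_i$ and $\rho(\beta_i)=0$. We call the $\sigma_i$ *registers*.

The form of a leg is unimodular. Its map $\rho$ therefore equals $B(\cdot,\beta_1)e_h$ for a primitive vector $\beta_1$, which extends to a symplectic basis. By Proposition 4.3(b), $d$ legs at $h$ are linked to the state $(e_h,0,0,0)$.

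The following operations and their inverses give linked states.

**(R1)** *Negate or permute registers, or add one to another.* These are symplectic changes of basis.

**(R2)** *Add $\sigma_j^-$ or $\sigma_j^+$ to $\sigma_i$, where $i\ne j$.* Apply Proposition 4.3(e) with $v=\alpha_j+\beta_i$. This gives $\rho(\alpha_i)=\sigma_i+\sigma_j^-$ and $\rho(\beta_j)=-\sigma_j^-$, with the other values unchanged. We get the same rows and the same context by applying (e) with $v=\alpha_j$ to the state whose $i$th register is $\sigma_i+\sigma_j^-$. For $\sigma_j^+=\sigma_j+\sigma_j^-$, use (R1) as well.

**(R3)** *Mutate at a context vertex $f$, provided the entries $\sigma_i(f)$ are all nonnegative or all nonpositive.* No arrow inside the lift changes, and the context is mutated at $f$. Let $\mathrm{out}_f$ and $\mathrm{in}_f$ be the positive and negative parts of row $f$ of the current context. In the two cases, a register $\sigma$ becomes, respectively,
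$$\sigma+\sigma(f)(\mathrm{out}_f-2e_f)\qquad\text{or}\qquad\sigma+\sigma(f)(\mathrm{in}_f-2e_f).$$

We can always meet the sign condition by negating registers, and we undo those negations afterwards. Only finitely many multigraphs and changes of basis occur above, so one threshold $d_0$ serves for all of them.

*Claim 1. If a register holds $e_f$, we can write $\mathrm{out}_f$ or $\mathrm{in}_f$ into an empty register and change nothing else.*

Mutate at $f$, so that $e_f$ becomes $\mathrm{out}_f-e_f$. Copy its positive part by (R2), and mutate back. The copy has $f$-entry zero, so it is unaffected. For $\mathrm{in}_f$, start from $-e_f$ and copy the negative part.

*Claim 2. If a register holds $\sigma\ge0$ with $\sigma(f)=1$, and two registers are empty, we can write $e_f$ into one of them and change nothing else.*

Let $o=\mathrm{out}_f$ and mutate at $f$. The negative part of the new $\sigma$ is $e_f$, which we copy into the first empty register. In the new context $\mathrm{in}_f=o$, so Claim 1 writes $o$ into the second. Subtract the first from the second, and clear the first by (R2). Mutating back turns $o-e_f$ into $e_f$.

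The two claims now give
$$(e_h,0,0,0)\sim(e_h,\mathrm{out}_h,0,0)\sim(e_h,\mathrm{out}_h,e_k,0)\sim(e_h,0,e_k,0),$$
where the last step reverses Claim 1. Using $\mathrm{in}_k$ in the same way links $(e_k,0,0,0)$ to $(e_k,0,e_h,0)$. A permutation of registers finishes the proof. ∎

A *bundle* is a set of at least $d_0$ legs at one vertex. In a connected simply laced quiver, a bundle can thus be moved to any vertex outside it.

### 5.2 Creating a Bundle

Let $d\in\{2,3\}$. A *fiber* is a tuple $i=(i_s)_{s\in\mathbb Z_d}$ of distinct vertices. Suppose the arrows between disjoint fibers $i$ and $j$ are exactly $i_s\to j_s$. A *twist* by $g=\pm1$ replaces them with $i_s\to j_{s+g}$.

If $\chi_L$ is constant on each of the two fibers, a twist changes no color up to round $L$. Indeed, by induction on the round, each vertex sees the same multiset as before. In particular, a twist gives a linked quiver when an automorphism permutes each fiber cyclically.

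By *parallel strands* we mean $d$ disjoint directed paths $x_0^s\to\cdots\to x_m^s$ that together form a full subquiver, in which only the end vertices have other neighbors.

**Lemma 5.2.** *If $m\ge9$, a sequence of mutations and twists turns each strand into $x^s_0\to\cdots\to x^s_{m-9}\to x^s_m$ with a leg at $x_m^s$. The rest of the quiver ends unchanged. Each step acts on whole fibers $(x_p^s)_s$ and respects the symmetry $s\mapsto s+1$.*

*Proof.* Suppose the arrows between three fibers are exactly $i_s\to k_s\to j_s$, and there are none inside $k$. Mutate at all $k_s$, twist the new arrows $i_s\to j_s$ by $g$, and mutate back. The twist does not alter the rows of $k$, so the second round of mutations subtracts what the first added. The net effect is to add the arrows $j_s\to i_s$ and $i_s\to j_{s+g}$. Call this an *insertion* with shift $g$.

Now take four fibers joined exactly by $j_s\to h_s\to k_s\to a_s$. Assume that $k$ has no other neighbors and that there are no arrows inside $h$ or $a$. Perform the following steps.

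1. Insert along $j,h,k$ with shift $g$. This adds $k_s\to j_s$ and $j_{s-g}\to k_s$.
2. Mutate at $k$. This cancels $j_s\to h_s$, reverses the arrows at $k$, and adds $h_s\to a_s$, $j_{s-g}\to a_s$ and $j_{s-g}\to j_s$.
3. Put $j'_s=j_{s-g}$. We now have $j'_s\to a_s\to k_s$, together with $k_s\to j'_s$ and $j'_s\to k_{s-g}$. Remove the last two families by reversing an insertion with shift $-g$.
4. Mutate at $k$. This cancels $h_s\to a_s$ and restores $h_s\to k_s\to a_s$.

In total, $j_s\to h_s$ is replaced by $j'_s\to a_s$, and the arrows $j'_s\to j'_{s+g}$ are added. Opposite arrows cancel as usual.

Start with $j=x_{m-9}$ and do this four times, with $g=1,-1,1,-1$. The shifts of the labels cancel, and so do the arrows added inside $j$. The arrow leaving $x_{m-9}^s$ now ends at $x_m^s$. ∎

### 5.3 Quivers with a Bundle

A *branch* at $h$ is a simply laced quiver $X$ that is an ordinary base and is attached by a single arrow $u\to h$. It is *split* if the coordinate function of $u$ equals $B(y,\cdot)$ for some integer vector $y$. A leg is split because its form is unimodular. A branch is also split if one of its leaves points to $u$, since that leaf can serve as $y$.

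**Lemma 5.3.** *Let $X$ and $X'$ be split branches with $m$ vertices each. If $h$ carries enough legs, in terms of $X$ and $X'$, then replacing $X$ by $X'$ at $h$ gives a linked quiver.*

*Proof.* Consider any pair $(B,\rho)$ with $\rho=B(y,\cdot)e_h$ and $B(y,y')=1$ for some $y'$. The plane spanned by $y,y'$ is an orthogonal direct summand, and $\rho$ vanishes on its complement. By Proposition 4.3(b,c), the class $\langle B,\rho\rangle$ then depends only on the number of vertices.

This applies to $X$, to $X'$, to a leg, and to direct sums of copies of each. So $X\approx X'$. By Proposition 4.3(d), for large $d$, we may exchange $md$ legs for $8d$ copies of $X$, or of $X'$. Therefore
$$X+md\text{ legs}\ \sim\ (8d+1)X\ \sim\ (8d+1)X'\ \sim\ X'+md\text{ legs}.\qquad∎$$

Let $\mathcal B_n(\kappa)$ be the set of $n$-vertex quivers obtained as follows. Take a connected simply laced *core* with at most $\kappa$ vertices. Attach to it at most $\kappa$ pendant paths and at least one bundle.

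**Proposition 5.4.** *For fixed $\kappa$ and large $n$, every quiver in $\mathcal B_n(\kappa)$ is linked to $O_n$.*

*Proof.* **Step 1: shortening the paths.** Gather all bundles into one. If a pendant path has at least eight vertices, orient its last eight as a leg and move the bundle to the foot of that leg. The leg joins the bundle and leaves with it. Repeating this gives a core $K$ with at most $8\kappa$ vertices and a single bundle.

**Step 2: changing the core.** Let $K,K'$ be two such cores for the same $n$. Their sizes agree modulo 8, so we can make them equal by counting some legs as part of the smaller core.

Use Lemma 5.3 to replace one leg by a star with center $u$. Here $u$ points to the foot of the bundle and to a leaf $w$, and six other leaves point to $u$. Move the bundle to $w$. Everything outside $w$ and the bundle is now a split branch $X$ at $w$.

The same construction for $K'$ gives a split branch $X'$ of the same size. There are finitely many possible pairs, so Lemma 5.3 links the two quivers when $n$ is large. Thus all members of $\mathcal B_n(\kappa)$ are linked to one another.

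**Step 3: reaching the cycle.** We may enlarge $\kappa$, so it suffices to link one member of $\mathcal B_n(40)$ to $O_n$.

For $r\geq5$, let $Z_r$ be the quiver on $\mathbb Z_r$ with arrows $i\to i+1$ and $i\to i+2$. Split one vertex into a vertex $f$ keeping its incoming arrows and a vertex $f'$ keeping its outgoing arrows. Join $f$ to $f'$ by two directed paths, each with $4\ell$ interior vertices. The result $R$ has $r+1+8\ell$ vertices, and we choose $5\le r\le12$ to make this $n$. An automorphism exchanges the two paths, so repeated use of Lemma 5.2 links $R$ to a member of $\mathcal B_n(40)$.

Returning to $R$, divide the interior fibers into consecutive groups of four. In each group, insert along the first three fibers and then along the last three. This links $R$ to a simply laced quiver with all in-degrees and out-degrees equal to two.

All such quivers on $n$ vertices have the same colors. One of them is a disjoint union of many copies of $Z_5$ and many copies of $Z_6$. Proposition 4.3(c) gives $Z_5\approx O_5$ and $Z_6\approx O_6$. So this union is linked to a union of oriented cycles, which has the same colors as $O_n$. ∎

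## 6 The Depth Needed to Separate the Types

**Theorem 6.1.** *There is an absolute constant $c$ such that the following holds for all $n\ge c$. Let $\Phi$ be a network of depth $L$ that is mutation invariant on $n$-vertex quivers.*

*(i) For any $L$, if $n$ is odd or divisible by 3, then $\Phi(A_n)=\Phi(D_n)$. If $n$ is odd, then also $\Phi(\tilde D_{n-1})=\Phi(D_n)$.*

*(ii) If $L\le 2n/3-c$, then $\Phi(A_n)=\Phi(D_n)=\Phi(E_n)=\Phi(\tilde D_{n-1})$.*

*(iii) If $p\ge q\ge1$, $p+q=n$ and $L\le 2p/3-c$, then $\Phi(\tilde A(p,q))=\Phi(D_n)$. This covers every class of type $\tilde A_{n-1}$ when $L\le n/3-c$.*

*Proof.* (i) For odd $n$, orient the diagram $A_n$ or $\tilde D_{n-1}$ toward its central vertex. An automorphism then exchanges two parallel strands, which contain all but a bounded number of the vertices. If $3\mid n$, attach three equal paths, directed inward, to the vertices of an oriented triangle. This quiver has type $A_n$, and a rotation permutes three such strands. In each case, repeated use of Lemma 5.2 links the quiver to a member of $\mathcal B_n(40)$. Apply Proposition 5.4.

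(ii) and (iii). By Section 3.1, it suffices to prove the following for an absolute constant $c_0$. Let $Q$ be a fixed core with at most two pendant paths, one of which has $m$ vertices. If $n$ is large and $0\le L\le2m/3-c_0$, then $Q\sim_L O_n$.

Put $\ell=\lfloor m/3\rfloor$, $t=8d_0+3$ and $c_0=2t+6$. By Lemma 3.2, we can mutate the path into an oriented triangle with three arms directed toward it. Counting the triangle's vertices, the arms have $\ell$, $\ell$ and $m-2\ell$ vertices, and the far end of the third arm is joined to the core. Number the positions on each arm $1,2,\dots$ starting at the triangle.

Apply Lemma 5.2 a total of $d_0$ times to the outermost $t-1$ vertices of the first two arms. Throughout, only arrows among the outermost $t$ vertices of these two arms change, and the two arms remain symmetric. We check that each twist preserves colors up to round $L$.

Label each vertex of the first two arms by its position. Do the same on the third arm up to the vertex $z$ in position $\ell-t$. Take two vertices other than $z$ with equal labels. All their neighbors are labeled, and the two neighborhoods correspond by a bijection preserving labels and weights. By induction on $r$, two vertices with equal labels, both at distance at least $r$ from $z$, have equal colors $\chi_r$.

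The twisted fibers lie at distance at least $2(\ell-t)\ge L$ from $z$. So $\chi_L$ is constant on each of them, as required.

Each of the first two arms now carries a bundle. Move both bundles to the core, and use Lemma 3.2 to straighten what remains of the triangle and its arms. Proposition 5.4 finishes the proof. ∎

For type $A$, parts (i) and (ii) cannot be improved beyond the value of $c$. We prove the following in Appendix B.

**Theorem 6.2.** *Let $n\ge4$ with $n\equiv\pm2\pmod6$. The indicator function of the class $A_n$ among all $n$-vertex quivers is a network of depth $\lfloor2n/3\rfloor+7$.*

**Corollary 6.3.** *For large $n$, the least depth of an invariant network separating $A_n$ from $D_n$ is $2n/3+O(1)$ if $n\equiv\pm2\pmod 6$. For all other large $n$, no such network exists.*

## 7 Conclusion

For large $n$, a message-passing network of sublinear depth that distinguishes any two of the types $A,D,E,\tilde A,\tilde D$ must change its output under some mutation. For $A_n$ against $D_n$, the depth at which this stops being true is $2n/3+O(1)$ or infinite, according to $n$ modulo 6.

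This is consistent with the experiments of He et al., whose model only has to be correct on six families. Our constant $c$ is also large and has not been computed, so Theorem 6.1 makes no claim at the sizes they test. We have matching upper bounds only for type $A$. It remains open whether any depth separates $D_n$ from $E_n$ for large $n$, or from $\tilde D_{n-1}$ for large even $n$, and whether Theorem 6.1(iii) is sharp.

## Impact Statement

This paper is theoretical. It may help researchers choose architectures when searching for mutation invariants.

## A Proof of Proposition 4.3

Every threshold below comes from Lemma A.1, where it depends only on the number of arrows of a base. No choice of multigraph depends on the rows or the context. This gives the last sentence of the proposition.

### A.1 Inserting 2-Cycles

Let $k$ be a loop-free vertex of a base $H$. The *premutation* $\tilde\mu_kH$ is obtained by adding an arrow $p\to q$ for each path $p\to k\to q$, including $p=q$, and then reversing the arrows at $k$. Nothing is canceled. The new row at $k$ is $-\rho_k$, and for $p,q\ne k$ we have
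$$b'_{pq}=b_{pq}+a_{pk}a_{kq}-a_{qk}a_{kp},\qquad \rho'_p=\rho_p+a_{pk}\rho_k^+-a_{kp}\rho_k^-.\tag{1}$$

**Lemma A.1.** *Let $k$ be loop-free.*

*(i) For large $d$, the $d$-covers of $H$ over $G$ are linked to those of $\tilde\mu_kH$ over a context determined by $G$, $d$ and $\rho_k$.*

*(ii) If $H$ contains a path $i\to k\to j$, then adding arrows $i\to j$ and $j\to i$ gives an equivalent base. When $i=j$, this adds two loops.*

*Proof.* Number the arrows $1,\dots,r$, and let $d>2^{r+2}$. Lift the $t$th arrow by translation by $2^t$. These translations, the sums of two distinct ones, and $2^{r+1}$ are all distinct, positive and less than $d/2$. So none of the lifts below has loops, 2-cycles or parallel arrows.

Mutate at the vertices over $k$, which are pairwise nonadjacent. The result is a cover of $\tilde\mu_kH$, in which each new arrow is lifted by the sum of two translations. The entry $(f,g)$ of the context increases by $d\big(\rho_k^-(f)\rho_k^+(g)-\rho_k^+(f)\rho_k^-(g)\big)$. With Lemma 4.2, this proves (i).

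For (ii), let $\tau$ be the translation on the new arrow coming from $i\to k\to j$. Change it to $2^{r+1}$, using Lemma 4.2, and mutate back. We obtain the original cover with two additional families of arrows. One lifts $j\to i$ by $-\tau$, and the other lifts $i\to j$ by $2^{r+1}$. ∎

Let $\lambda_p\in\mathbb Z_2$ be the parity of the number of loops at $p$. Call a base *flexible* if two conditions hold:

- its loop-free vertices span a connected subgraph containing a directed path on three distinct vertices;
- every other vertex has a loop-free neighbor.

**Lemma A.2.** *Flexible bases with the same $(B,\rho,\lambda)$ are equivalent.*

*Proof.* Let $i\to k\to j$ be the given path. By Lemma A.1(ii) we can add a 2-cycle on $\{i,j\}$, and then on $\{k,i\}$ and $\{j,k\}$.

Suppose every pair in a set $T\supseteq\{i,j,k\}$ carries a 2-cycle, and $x\notin T$ has a loop-free neighbor $y\in T$. Through $y$ we add 2-cycles from $x$ to the rest of $T$. Through another loop-free vertex of $T$ we then add one on $\{x,y\}$. In this way $T$ grows to all of $P$.

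Now we can add a 2-cycle on any pair of distinct vertices, and remove any pair of loops at one vertex. These operations make the two bases equal. ∎

This proves (a). When $\lambda$ vanishes at three or more vertices, write $\langle B,\rho,\lambda\rangle$ for the class. It has a *full* representative, which has a 2-cycle on every pair and at most one loop at each vertex. For any given pair, adding one more 2-cycle if necessary makes $a_{pk}a_{kp}$ even.

### A.2 Changing the Basis

**Lemma A.3.** *Suppose $j\ne k$, $\lambda_k=0$, and $\lambda$ vanishes at three vertices other than $j$. Then $\langle B,\rho,\lambda\rangle$ is unchanged if we replace the basis vector $e_j$ by $e_j\pm e_k$ and add $b_{jk}+1$ to $\lambda_j$.*

*Proof.* The two signs give inverse operations, so take the plus sign. Choose full representatives $H$ and $H'$ of the old and new data. Row $k$ of $B$ is the same for both. So we can give them the same arrows at $k$, except that $H$ has one more 2-cycle on $\{j,k\}$. We also make $a_{pk}a_{kp}$ even for $p\ne j,k$.

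Premutate both bases at $k$. By (1), the extra 2-cycle adds $b_{kq}$ to $b'_{jq}$ and adds $\rho_k$ to $\rho'_j$. It also creates $a_{jk}+a_{kj}+1\equiv b_{jk}+1\pmod 2$ more loops at $j$. Hence $\tilde\mu_kH$ and $\tilde\mu_kH'$ have the same data, and Lemma A.1(i) gives the same context for both.

Remove pairs of loops using the paths $p\to k\to p$. Both bases become flexible, and Lemma A.2 applies. ∎

We need two observations about lifts.

**Prescribing a lift.** Let $M$ be a skew-symmetric integer matrix on $P\times\mathbb Z_t$ with zero diagonal blocks. Suppose all row and column sums of each block $M_{pq}$ equal $b_{pq}$. Then some representative of $\langle B,\rho,\lambda\rangle$ has a flexible $t$-fold lift with matrix $M$.

To see this, let $J$ be the all-ones matrix and let $N$ be large. For $p<q$, the matrices $M_{pq}+NJ$ and $NJ$ are positive with constant line sums. By König's theorem they are sums of permutation matrices. Use these permutations for the arrows $p\to q$ and $q\to p$, respectively. Any loops may be lifted by transpositions of our choice, which contribute nothing to $M$.

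A $d$-cover of a $t$-fold lift is a $td$-cover of the original base. Taking $M=B\otimes I_t$ therefore proves (d).

**Descending from lifts.** Suppose that, for each of two coprime values $t_1,t_2$, two classes have representatives with equivalent $t_i$-fold lifts. Then the classes are equal.

Indeed, every large $d$ equals $t_1d_1+t_2d_2$ with $d_1,d_2$ large. Split a $d$-cover into two pieces accordingly, by Lemma 4.2. Convert each piece in turn, treating the other as part of the context.

We apply these observations with the symmetric matrix
$$S=\begin{pmatrix}0&0&1\\0&0&1\\1&1&-1\end{pmatrix},$$
whose row sums are 1 and whose first two rows agree.

**Lemma A.4.** *If $|P|\ge4$ and $\lambda$ is supported on one vertex $j$, then $\langle B,\rho,\lambda\rangle=\langle B,\rho,0\rangle$.*

*Proof.* For $t=2$, use $M=B\otimes I_2$ and lift the loop to a 2-cycle. The lifts of the two classes then have the same data.

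For $t=3$, use $M=B\otimes S$, and let $j_1,j_2,j_3$ be the vertices over $j$. In the first class, lift the loop by $(2\,3)$. This leaves a loop at $j_1$. Represent the second class with two loops at $j$, lifted by $(2\,3)$ and $(1\,2)$. This leaves loops at $j_1$ and $j_3$.

In both lifts, $j_1$ and $j_2$ have equal rows in $M$ and in $\rho$. Subtract $e_{j_2}$ from $e_{j_1}$ by Lemma A.3. Now $j_1$ has zero rows and even loop parity. Adding $e_{j_1}$ to $e_{j_3}$ then changes the parity at $j_3$ and nothing else. So the two 3-fold lifts are equivalent, and we descend. ∎

*Proof of (b).* By Lemmas A.3 and A.4, every transvection $e_j\mapsto e_j\pm e_k$ preserves $\langle B,\rho\rangle$. Transvections and permutations generate $GL(\mathbb Z^P)$. ∎

*Proof of (c).* Let $S_3=S$ and $S_4=S\oplus(1)$. For $t=3,4$, the matrix $(B_0\otimes I_t)\oplus(B_1\otimes S_t)$ belongs to a lift of the original class.

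Choose $g\in GL_t(\mathbb Z)$ taking the all-ones vector to $e_1-e_2$, which lies in the kernel of $S_t$. Then $S'_t=g^{\mathsf T}S_tg$ is symmetric with zero row sums. So $(B_0\otimes I_t)\oplus(B_1\otimes S'_t)$ belongs to a lift of $\langle B_0\oplus0,\rho\rangle$.

The two lifts differ by a change of basis in a summand on which the rows vanish. They are equivalent by (b), and we descend. ∎

*Proof of (e).* By (b), we may assume $v=e_k$. Premutate a full representative in which all products $a_{pk}a_{kp}$ are even, and remove the new loops in pairs.

By (1), the new matrix is that of the form $B$ in the basis $e'_k=-v$, $e'_p=e_p+a_{pk}v$. In the old basis, the new rows satisfy $\rho'(v)=\rho_k$ and
$$\rho'(e_p)=\rho_p+a_{pk}\rho_k^+-a_{kp}\rho_k^--a_{pk}\rho_k=\rho_p+b_{pk}\rho_k^-.$$
Lemma A.1(i) completes the proof. ∎

## B Proof of Theorem 6.2

Let $Q$ have type $A_n$ with $n\ge4$ even. Write $x\equiv_r x'$ when $\chi_r(x)=\chi_r(x')$. An *apex* is a vertex of degree two on a triangle.

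By Theorem 3.1, each vertex $x$ divides $Q$ into two *sides* that meet only in $x$. One side is $\{x\}$ if $x$ lies in a single block. The sizes of the sides add up to $n+1$, so exactly one side has at most $n/2$ vertices. Call it the *small side*, and let $s(x)$ be its size.

The neighbors of $x$ in the small side are *lower*, and the others are *upper*. Lower neighbors have smaller values of $s$. Among the neighbors of each kind there is at most one in-neighbor and at most one out-neighbor.

Call $x,x'$ *$r$-matched* if $s(x)=s(x')$, $x\equiv_rx'$, and their lower neighbors correspond in direction and in $\chi_r$. By cancellation, their upper neighbors then correspond in direction and in $\chi_{r-1}$.

**Lemma B.1.** *If $x'$ is an apex and $x$ is not, then $x\not\equiv_{s(x)+5}x'$.*

*Proof.* Suppose otherwise, and put $r=s(x)+5$. Let $a\to b\to x'\to a$ be the triangle. The vertex $x$ lies on two bridges $b_0\to x\to a_1$, with $a_1\equiv_{r-1}a$ and $b_0\equiv_{r-1}b$.

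One of $a,b$ has degree at least three. Reversing all arrows if necessary, assume that $a$ does. Since $a_1$ has an incoming bridge, both $a_1$ and $a$ have in-degree two and out-degree one.

The vertex $b_0$ has an in-neighbor $a_0\equiv_{r-2}a$. The only arrow leaving $a_0$ must lie on a triangle $a_0\to b_0\to v_0\to a_0$. Hence $b_0$ and $b$ have in-degree one and out-degree two. Let $y\to a$ and $b\to w$ be the bridges at $a$ and $b$.

Comparing the out-neighbors of $b_0$ and $b$ gives $v_0\equiv_{r-2}w$. Comparing the in-neighbors of $a_0$ and $a$ then gives $w\equiv_{r-3}x'$ or $w\equiv_{r-3}y$. Symmetrically, $y\equiv_{r-3}x'$ or $y\equiv_{r-3}w$. In every case $y\equiv_{r-3}w$.

Since $y$ has an outgoing bridge and $w$ has an incoming bridge, both have in-degree one and out-degree one. So every neighbor of a vertex in $\Sigma=\{a,b,x',y\}$ shares its color $\chi_{r-4}$ with a vertex of $\Sigma$.

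By induction on $i$, each vertex at distance $i\le s(x)-1$ from $x$ shares its color $\chi_{r-4-i}$, and hence $\chi_2$, with a vertex of $\Sigma$. Such a vertex has degree three, or has degree two with both neighbors of degree three. But a block of the small side of $x$ farthest from $x$ contains a leaf or two adjacent apexes. This is a contradiction. ∎

**Lemma B.2.** *If $x$ is not an apex, $r\ge5$, and $x\equiv_{r+s(x)}x'$, then $x$ and $x'$ are $(r+1)$-matched.*

*Proof.* We induct on $s(x)$. If $s(x)=1$, both vertices are leaves. In general, $x'$ is not an apex by Lemma B.1. Also $s(x')\ge s(x)$, since otherwise the inductive hypothesis applies to $x'$ and gives a contradiction.

In each case below we find a side of $x'$ of size $s(x)$, whose neighbors of $x'$ have the required colors. Since $s(x)\le n/2$, it is the small side.

**A bridge.** Suppose $x$ has one lower neighbor $y$. Then $y$ is not an apex, and $s(y)=s(x)-1$. The vertex $x'$ has a neighbor $y'\equiv_{r+s(y)}y$ in the same direction. By induction, $y$ and $y'$ are matched. Since $s(y')<s(x')$, the vertex $x'$ is an upper neighbor of $y'$, and it is the only one. This gives the side.

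**A triangle with two apexes.** Suppose the lower block is $x\to y\to z\to x$ with $y,z$ apexes, so that $s(x)=3$. Then $x'$ has degree at least three, and it has an out-neighbor $y'\equiv_{r+2}y$ and an in-neighbor $z'\equiv_{r+2}z$. At most one arrow at $x'$ is a bridge, so by symmetry assume $x'\to y'$ lies on a triangle. Its third vertex is the only out-neighbor of $y'$, so it has the color $\chi_{r+1}(z)$ and is an apex. This triangle is the side.

**Any other triangle.** By symmetry, assume the lower block is $x\to y\to z\to x$ with $y$ not an apex. Here $s(x)=s(y)+s(z)+1$. Take an out-neighbor $y'$ of $x'$ with $y'\equiv_{r+s(y)+s(z)}y$. By induction, $y$ and $y'$ are $(r+s(z)+1)$-matched.

As before, $x'$ is an upper neighbor of $y'$. So there is a triangle $x'\to y'\to z'\to x'$ with $z'\equiv_{r+s(z)}z$. We have $s(z')=s(z)$, either by induction or because both are apexes. Since $s(z')<s(x')$, the small side of $z'$ avoids $x'$. The small sides of $y'$ and $z'$, together with $x'$, form the side. ∎

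*Proof of Theorem 6.2.* Let $R=\lfloor2n/3\rfloor+6$. We show that the colors $\chi_R$ in $Q$ are all distinct.

If not, there are distinct vertices $u,v$ that are $(R-s(u))$-matched. This follows from Lemma B.2, or directly if two apexes share a color. Choose such a pair with $s(u)$ maximal. Their small sides $U,V$ have equal size, so they are disjoint.

**The upper blocks are bridges.** If $s(u)<n/2$, the upper neighbors of $u$ and $v$ form another such pair with larger $s$. If $s(u)=n/2$, then $U\cup V$ contains every vertex, so $u$ and $v$ are each other's upper neighbors. The arrow between them would have to leave both or enter both. Neither case is possible.

**The upper blocks are triangles.** Write them as $u\to y\to z\to u$ and $v\to y'\to z'\to v$. Let $Y,Z,Y',Z'$ be the sides of $y,z,y',z'$ away from these triangles. By symmetry, assume $Z$ is the smallest of the four.

The set $V$ lies in $Y$ or in $Z$, so $|Y|\ge|U|$. Since $|U|+|Y|+|Z|=n$, it follows that $|U|+|Z|\le\lfloor2n/3\rfloor$. Hence $R-|U|-1\ge|Z|+5$, and $z\equiv_{s(z)+5}z'$.

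Therefore $s(z')=|Z|$, by Lemma B.2 or because both are apexes. The side of $z'$ containing its triangle has more than $|Y'|\ge|Z|$ vertices. So $|Z'|=|Z|$, and then $|Y'|=|Y|$.

If $|Y|>n/2$, then $y,y'$ form a pair with larger $s$, contradicting maximality. So all three outer sides of each triangle are small. Only one triangle can have this property, because every other block then lies in a small side and is the lower block of one of its vertices.

Thus the two triangles coincide, and $v\in\{y,z\}$. The triple $(|U|,|Y|,|Z|)$ equals a nontrivial cyclic shift of itself. This forces $3\mid n$, contrary to hypothesis.

So the colors $\chi_R$ are distinct. The color $\chi_{R+1}(v)$ then lists the whole row of $v$, with vertices named by their colors $\chi_R$. Any quiver with the same multiset of colors $\chi_{R+1}$ is therefore isomorphic to $Q$. Hence membership in the class $A_n$ is a function of that multiset. ∎
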